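# A short proof of the mean-field dynamics of low-rank tensor decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Kadmon and Ganguli predicted that Bayesian approximate message passing (AMP), applied to a noisy low-rank tensor of any order and shape, follows a finite-dimensional recursion for its overlaps with the true factors. We give a short, self-contained proof. We sample the predicted trajectory first and then assemble a noise tensor around it. This tensor has exactly independent Gaussian entries, yet it acts on the trajectory like a tensor of bounded rank. The mean-field equations and the Onsager term then follow from the law of large numbers and one integration by parts. The proof allows singular overlaps without any regularization. It covers every sub-Gaussian prior, and every prior of finite variance when the effective noise covariances are nonsingular.

## 1 Introduction

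Measurements indexed by several attributes, such as neuron, time and trial, form a tensor, and a sum of a few rank-one terms often describes them well [1]. The modes of such a tensor usually differ in length and in statistics. Kadmon and Ganguli [2] derived a Bayesian AMP algorithm for this setting. Their main result is a dynamic mean-field theory, or state evolution, that gives the error of the algorithm at every iteration. They obtained it by the cavity method and used it to study the phase diagram.

AMP was named in work on compressed sensing [3], and state evolution for matrices was proved by Gaussian conditioning [4, 5, 6]. For symmetric tensors the equations were derived in [7, 8], and rigorous conditioning proofs were given in [9, 10]. Recently Cheng et al. [11] extended this method to rectangular tensors with vector-valued rows, which includes the model of [2] under regularity assumptions. Theirs is the only proof we know for that model. It passes through a symmetric embedding, bounds on the covariance of all past contractions, and two auxiliary perturbations that must later be removed.

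Here we prove the mean-field equations without these steps. We generate the mean-field trajectory with independent rows, and we build a Gaussian tensor for which this trajectory is an approximate AMP orbit. The key observation is that contractions along different modes probe exactly orthogonal subspaces, once a bounded number of directions has been removed from each. A Lipschitz estimate then shows that the true orbit stays close to the approximate one.

The approach has two close precedents for matrices. Lu [12] generates a Gaussian matrix piece by piece along an iteration, and Chen, Shen and Xu [13] use this to analyze AMP. Their equation (26) is the matrix analogue of our equation (12); see also [14]. Reeves [15] couples the iteration to a comparison process with deterministic covariance, takes the orthonormal directions from that process, and concludes by stability. His error bounds assume a positive definite covariance. We borrow both ideas. What we add is the orthogonal decomposition for tensors of any order, combined with a basis chosen in $L^2$ so that singular covariances need no separate treatment.

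## 2 Low-rank decomposition and its mean-field limit

We state the model, the algorithm and the theorem here. All proofs are in the appendix.

### 2.1 The spiked tensor model

Fix an order $p\ge2$, a rank $r\ge1$ and a noise variance $\Delta>0$. Mode $\alpha$ has length $N_\alpha$. We put $N=(\prod_\alpha N_\alpha)^{1/p}$ and let $N\to\infty$ with $N_\alpha/N\to n_\alpha\in(0,\infty)$. The factor $x_\alpha\in\mathbb R^{N_\alpha\times r}$ has columns $x_\alpha^\rho$ and rows $x_{\alpha i}$, and we treat rows as column vectors in $\mathbb R^r$. The observation is

$$
Y=w+\sqrt\Delta\,\epsilon,\qquad w=N^{-(p-1)/2}\sum_{\rho=1}^r x_1^\rho\otimes\cdots\otimes x_p^\rho, \tag{1}
$$

where $\epsilon$ has independent standard normal entries.

The algorithm starts from estimates $\hat x^0_\alpha$. The pairs $(x_{\alpha i},\hat x^0_{\alpha i})$ are independent of each other and of $\epsilon$. In mode $\alpha$ they are copies of a square-integrable pair $(X_\alpha,\hat X^0_\alpha)$, and the law $P_\alpha$ of $X_\alpha$ is the prior. This includes starting from the prior mean, from a random guess, or from the truth.

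### 2.2 Bayesian inference for a single row

For a symmetric matrix $A$ and a vector $u\in\mathbb R^r$, consider the probability measure

$$
\frac{1}{\mathcal Z_\alpha(A,u)}\,e^{u^\top x-\frac12x^\top Ax}\,P_\alpha(dx). \tag{2}
$$

Let $f_\alpha(A,u)$ be its mean and $\sigma_\alpha(A,u)$ its covariance. We set both to zero if an integral diverges; in our theorem this happens with vanishing probability.

### 2.3 The AMP iteration

Write $\odot$ for the entrywise product, with an empty product equal to the all-ones array. For a tensor $H$ and matrices $v_\beta\in\mathbb R^{N_\beta\times r}$, define the contraction $H_\alpha[v]\in\mathbb R^{N_\alpha\times r}$ and the overlap by

$$
H_\alpha[v]_i=N^{-(p-1)/2}\sum_{(i_1,\dots,i_p):\,i_\alpha=i}H_{i_1\dots i_p}\bigodot_{\beta\ne\alpha}v_{\beta i_\beta},
\qquad
\langle v_\beta,v_\beta'\rangle=\frac1{N_\beta}\sum_j v_{\beta j}v_{\beta j}'^{\top}.
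$$

Starting from $\hat x^{-1}=0$ and $\Sigma^0=0$, the algorithm is

$$
\begin{aligned}
A_\alpha^t&=\frac{N}{\Delta N_\alpha}\bigodot_{\beta\ne\alpha}\langle\hat x^t_\beta,\hat x^t_\beta\rangle,\\
B_\alpha^t&=\frac{N}{\Delta N_\alpha}\sum_{\beta\ne\alpha}\Sigma^t_\beta\odot\bigodot_{\gamma\ne\alpha,\beta}\langle\hat x^t_\gamma,\hat x^{t-1}_\gamma\rangle,\\
u^t_{\alpha i}&=\Delta^{-1}Y_\alpha[\hat x^t]_i-B^t_\alpha\hat x^{t-1}_{\alpha i},\\
\hat x^{t+1}_{\alpha i}&=f_\alpha(A^t_\alpha,u^t_{\alpha i}),\qquad
\Sigma^{t+1}_\alpha=\frac1{N_\alpha}\sum_i\sigma_\alpha(A^t_\alpha,u^t_{\alpha i}).
\end{aligned}\tag{3}
$$

The term containing $B^t_\alpha$ is the Onsager correction. This is the algorithm of [2], with the factor $\frac12$ in (2) as in their Gaussian-prior calculation. We have corrected the powers of $n_\alpha$, as explained in Section 3.2.

### 2.4 Dynamic mean-field theory

The limit is described by one random row per mode. Put $\kappa_\alpha=1/(\Delta n_\alpha)$ and define recursively

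$$
\begin{aligned}
M^t_\alpha&=\mathbb E[\hat X^t_\alpha X_\alpha^\top], &\qquad \bar M^t_\alpha&=\kappa_\alpha\bigodot_{\beta\ne\alpha}M^t_\beta,\\
Q^{t,s}_\alpha&=\mathbb E[\hat X^t_\alpha\hat X^{s\top}_\alpha], & \bar Q^{t,s}_\alpha&=\kappa_\alpha\bigodot_{\beta\ne\alpha}Q^{t,s}_\beta,\\
U^t_\alpha&=\bar M^t_\alpha X_\alpha+Z^t_\alpha, & \hat X^{t+1}_\alpha&=f_\alpha(\bar Q^{t,t}_\alpha,U^t_\alpha).
\end{aligned}\tag{4}
$$

Here $(Z^t_\alpha)_t$ is a centered Gaussian process, independent of $(X_\alpha,\hat X^0_\alpha)$, with $\mathbb E[Z^t_\alpha Z^{s\top}_\alpha]=\bar Q^{t,s}_\alpha$.

We need the posterior to exist near the values that the recursion visits. For each $\alpha$ and each time $t$ considered, we assume

$$
\int e^{c|x|^2-\frac12x^\top\bar Q^{t,t}_\alpha x}\,P_\alpha(dx)<\infty\quad\text{for some }c>0. \tag{5}
$$

This always holds for sub-Gaussian priors, which include the Gaussian, Bernoulli and Gauss–Bernoulli priors of [2]. It holds for every prior when $\bar Q^{t,t}_\alpha$ is nonsingular. It also follows from the customary assumption that $f_\alpha(\bar Q^{t,t}_\alpha,\cdot)$ is Lipschitz. Indeed, that assumption gives $\mathcal Z_\alpha\le Ce^{C|u|^2}$, and integrating against a narrow Gaussian in $u$ gives (5).

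**Theorem.** *Fix $T\geq0$ and assume (5) for $t\le T$. For every mode $\alpha$ and every continuous $\psi$ with $|\psi(y)|\le C(1+|y|^2)$,*

$$
\frac1{N_\alpha}\sum_i\psi\big(x_{\alpha i},(\hat x^t_{\alpha i})_{t\le T+1},(u^t_{\alpha i})_{t\le T}\big)
\longrightarrow
\mathbb E\,\psi\big(X_\alpha,(\hat X^t_\alpha)_{t\le T+1},(U^t_\alpha)_{t\le T}\big) \tag{6}
$$

*in probability. In particular, $\langle\hat x^t_\alpha,x_\alpha\rangle\to M^t_\alpha$.*

*Suppose also that $M^0_\alpha=Q^{0,0}_\alpha$ for all $\alpha$. Then $M^t_\alpha=Q^{t,t}_\alpha$ for $t\le T+1$, and, with $z\sim\mathcal N(0,I_r)$ independent of $X_\alpha$,*

$$
M^{t+1}_\alpha=\mathbb E\Big[f_\alpha\Big(\bar M^t_\alpha,\ \bar M^t_\alpha X_\alpha+\sqrt{\bar M^t_\alpha}\,z\Big)X_\alpha^\top\Big]. \tag{7}
$$

*The error $N_\alpha^{-1}\sum_i|\hat x^t_{\alpha i}-x_{\alpha i}|^2$ then converges to $\operatorname{tr}(\mathbb E[X_\alpha X_\alpha^\top]-M^t_\alpha)$.*

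Equation (7) is the main result of [2]. The condition $M^0_\alpha=Q^{0,0}_\alpha$ is the Nishimori identity of their Bayes-optimal setting. It holds whenever $\hat X^0_\alpha$ is a conditional expectation of $X_\alpha$.

## 3 Fixed points and inference regimes

In [2], the final performance of AMP is read off from the fixed points of (7). The following corollary justifies this when $N\to\infty$ is taken before $t\to\infty$. Matrices are compared in the positive semidefinite order, mode by mode.

**Corollary 1.** *Let the priors be sub-Gaussian. Starting from the prior means, $M^t$ increases to the smallest positive semidefinite fixed point of (7). Starting from the true factors, it decreases to the largest.*

### 3.1 Gaussian priors and zero means

Let $r=1$ and write $m^t_\alpha$ for $M^t_\alpha$. For $P_\alpha=\mathcal N(\mu_\alpha,s_\alpha^2)$ we have $f_\alpha(a,u)=(\mu_\alpha+s_\alpha^2u)/(1+s_\alpha^2a)$, so (7) reads

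$$
m^{t+1}_\alpha=\mu_\alpha^2+\frac{s_\alpha^4\,\bar m^t_\alpha}{1+s_\alpha^2\,\bar m^t_\alpha},\qquad
\bar m^t_\alpha=\frac1{\Delta n_\alpha}\prod_{\beta\ne\alpha}m^t_\beta .
$$

Kadmon and Ganguli found from this recursion that an easy regime survives when one mode has zero mean. The same holds for non-Gaussian priors.

**Corollary 2.** *Let $r=1$, let the priors be sub-Gaussian with positive variances, and start from the prior means. If at least two means vanish, then $m^t=m^0$ for all $t$ and $\Delta$. If at most one vanishes, then the limiting error in each mode is $O(\Delta)$ as $\Delta\to0$, uniformly over $t\ge2$.*

### 3.2 Dependence on the shape

The main text of [2] has $n_\alpha/\Delta$ where we have $\kappa_\alpha=1/(\Delta n_\alpha)$. The two agree for cubic tensors. In general ours is the correct one, because a row of mode $\alpha$ enters $N^p/N_\alpha$ measurements.

To check this, take $r=1$ and standard normal priors, and reveal all factors except $x_\alpha$. Each entry of $x_\alpha$ is then seen through a scalar Gaussian channel with signal-to-noise ratio

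$$
\Delta^{-1}N^{-(p-1)}\prod_{\beta\ne\alpha}|x_\beta|^2\longrightarrow\frac1{\Delta n_\alpha}.
$$

For $n_\alpha>1$, the factor $n_\alpha/\Delta$ would let one AMP step, which uses only this information, beat the optimal estimator. The substitution $m_\beta\mapsto n_\beta m_\beta$ given in the appendix of [2] agrees with our formula, since $\prod_{\beta\ne\alpha}n_\beta=1/n_\alpha$.

## 4 The construction compared to Gaussian conditioning

The conditioning proof [11, §4.3] faces three difficulties, and each disappears in our construction.

1. **Dependent contractions.** Conditioning on past contractions requires control of their inverse covariance, which [11] obtains after embedding the model in a symmetric tensor and splitting each update into scalar queries. Our subspaces are orthogonal by inspection, so there is nothing to invert.

2. **Singular overlaps.** These occur naturally: starting from the prior mean, $Q^{0,0}_\alpha$ has rank at most one. In [11] singularities are handled by perturbing both the tensor and the queries. For us, a linear relation in $L^2$ holds exactly in every sampled row, so a dependent vector is skipped.

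3. **Empirical coefficients.** In [11] the theorem is first proved with deterministic coefficients and then transferred to the actual algorithm. We treat the empirical $A^t_\alpha$ and $B^t_\alpha$ in our one induction.

The theorem of [11] also allows general Tucker cores, other denoisers and more general initializations, which lie outside the model of [2]. It assumes $p\ge3$, moments of order greater than four, and Lipschitz bounds on the denoisers. We need none of these three assumptions.

## 5 Summary

We have proved the mean-field dynamics of Bayesian tensor AMP for every order, rank and shape. Along the mean-field trajectory the noise can be replaced by a finite sum of rank-one tensors. In a given mode, one part of this sum produces the Gaussian field and the rest produces the Onsager term. The result concerns the Gaussian model (1) and any fixed number of iterations. It does not address the separate assertions in [2] about other noise channels or about the limits of all algorithms.

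# Appendix

Section A collects three routine estimates. Section B contains the construction, and Sections C and D complete the proof of (6). Section E treats the Bayes-optimal case and the corollaries.

Limits of random quantities are in probability, and $O_P$ denotes boundedness in probability. We write $|\cdot|$ for the Euclidean norm of any array and $H\cdot H'$ for the Euclidean inner product. For arrays with $N_\alpha$ rows,

$$y\approx y'\quad\text{means}\quad |y-y'|^2/N\to0 .$$

## A Elementary estimates

**Lemma 1 (the denoiser).** *Suppose that (5) holds with a matrix $A_*$ in place of $\bar Q^{t,t}_\alpha$. On the set $\|A-A_*\|_{\rm op}\le c/2$, the functions $f_\alpha,\sigma_\alpha$ are continuous in $(A,u)$ and satisfy*

$$\sigma_\alpha=\partial_uf_\alpha,\qquad |f_\alpha|^2+\operatorname{tr}\sigma_\alpha\le C(1+|u|^2).$$

*Proof.* Since $u^\top x\le c|x|^2/4+|u|^2/c$,

$$
e^{c|x|^2/2}\,e^{u^\top x-\frac12x^\top Ax}\le e^{|u|^2/c}\,e^{c|x|^2-\frac12x^\top A_*x}.
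$$

Dominated convergence gives continuity and permits differentiation in $u$. Jensen's inequality under $P_\alpha$ gives $\log\mathcal Z_\alpha\ge-C(1+|u|)$. Writing $\mathbb E'$ for expectation under (2), Jensen's inequality and the displayed bound give

$$
\tfrac c2\,\mathbb E'|x|^2\le\log\mathbb E'e^{c|x|^2/2}\le C(1+|u|^2).\qquad\square
$$

**Lemma 2 (averages).** *Let the rows of $\tilde y$ be $N_\alpha$ independent copies of a square-integrable vector $W$. Suppose $y\approx\tilde y$ and $\theta_N\to\theta$. Let $\psi(\theta',y)$ be continuous and bounded in absolute value by $C(1+|y|^2)$, for $\theta'$ in a compact neighborhood of $\theta$. Then $N_\alpha^{-1}\sum_i\psi(\theta_N,y_i)\to\mathbb E\psi(\theta,W)$.*

*Proof.* Given $\eta>0$ and $L\ge1$, uniform continuity on compact sets and the growth bound give a constant $K$ such that

$$
|\psi(\theta',y_i)-\psi(\theta,\tilde y_i)|\le\eta+K\big(|\theta'-\theta|+|y_i-\tilde y_i|^2\big)+5C|\tilde y_i|^2\mathbf 1_{|\tilde y_i|>L}.
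$$

Take $\theta'=\theta_N$, average over $i$ and apply the law of large numbers. Then let $\eta\to0$ and $L\to\infty$. $\square$

**Lemma 3 (stability).** *If $v_\beta\approx v'_\beta$ and $|v_\beta|=O_P(\sqrt N)$ for all $\beta$, then $Y_\alpha[v]\approx Y_\alpha[v']$. The matrices $v_\beta,v'_\beta$ may depend on $Y$.*

*Proof.* Let $\|H\|$ be the maximum of $H\cdot(e_1\otimes\cdots\otimes e_p)$ over unit vectors. We use the standard net bound, as in [16]. Each unit sphere has a $1/(2p)$-net with at most $(1+4p)^{N_\alpha}$ points. Changing one vector at a time shows that the maximum over the product of these nets is at least $\|H\|/2$. The expected maximum of $L$ standard normals is at most $\sqrt{2\log L}$, so $\mathbb E\|\epsilon\|=O(\sqrt N)$. Also $\|w\|=O_P(\sqrt N)$ by (1), and hence $\|Y\|=O_P(\sqrt N)$.

Now replace $v_\beta$ by $v'_\beta$ one mode at a time. Each replacement changes the contraction in norm by at most

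$$N^{-(p-1)/2}\,\|Y\|\;o_P(\sqrt N)\;O_P(N^{(p-2)/2})=o_P(\sqrt N).\qquad\square$$

## B Building the noise around the trajectory

### B.1 One row per mode

We first realize the process (4) explicitly. For each mode $\alpha$, take independent standard normals $G_{\alpha J}$, independent of $(X_\alpha,\hat X^0_\alpha)$ and indexed by tuples $J=(J_\beta)_{\beta\ne\alpha}$ of positive integers. We call $(\alpha,J)$ a *label*.

Suppose that $\hat X^0_\beta,\dots,\hat X^t_\beta$ have been defined in every mode. Apply Gram–Schmidt in $L^2$ to their coordinates, in order of time, skipping any coordinate that lies in the span of its predecessors. This gives orthonormal random variables $\Phi_{\beta1},\dots,\Phi_{\beta d_\beta(t)}$, extending the list obtained at time $t-1$. Almost surely,

$$
\hat X^t_\beta=\sum_kc^t_{\beta k}\Phi_{\beta k},\qquad c^t_{\beta k}=\mathbb E[\Phi_{\beta k}\hat X^t_\beta]\in\mathbb R^r, \tag{8}
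$$

with $c^t_{\beta k}=0$ for $k>d_\beta(t)$. Set

$$
C^t_{\alpha J}=\bigodot_{\beta\ne\alpha}c^t_{\beta J_\beta},\qquad Z^t_\alpha=\sqrt{\kappa_\alpha}\sum_JC^t_{\alpha J}\,G_{\alpha J}. \tag{9}
$$

The coefficients are deterministic, and $\sum_kc^t_{\beta k}c^{s\top}_{\beta k}=Q^{t,s}_\beta$. Hence the $Z^t_\alpha$ are jointly Gaussian with covariances $\bar Q^{t,s}_\alpha$, as required. Define $U^t_\alpha$ and $\hat X^{t+1}_\alpha$ by (4). They are square-integrable by Lemma 1, so we can continue up to $t=T$.

The *level* of a label $(\alpha,J)$ is the least $t$ such that $J_\beta\le d_\beta(t)$ for all $\beta\ne\alpha$. We keep only the finitely many labels of level at most $T$. The field $Z^t_\alpha$ uses only labels of level at most $t$. Therefore:

> $(*)$ The variables $\hat X^t_\alpha$ and $\Phi_{\alpha k}$, $k\le d_\alpha(t)$, are functions of $(X_\alpha,\hat X^0_\alpha)$ and the $G_{\alpha J}$ of level less than $t$.

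### B.2 Independent copies

Take $N_\alpha$ independent copies of all the variables of mode $\alpha$, independently across modes. For any such variable $W$, its *sample* $\underline W$ is the array whose rows are these copies. Put

$$
x_\alpha=\underline{X_\alpha},\qquad \tilde x^t_\alpha=\underline{\hat X^t_\alpha},\qquad \tilde u^t_\alpha=\underline{U^t_\alpha},\qquad g_{\alpha J}=\underline{G_{\alpha J}},\qquad \hat x^0_\alpha=\tilde x^0_\alpha .
$$

For large $N$, apply Gram–Schmidt in $\mathbb R^{N_\alpha}$ to $\underline{\Phi_{\alpha1}},\underline{\Phi_{\alpha2}},\dots$ to obtain orthonormal vectors $q_{\alpha k}$. If a vector lies in the span already constructed, replace it by the first coordinate vector outside that span. The normalized Gram matrix of the samples tends to the identity, where Gram–Schmidt is continuous. Thus

$$
\sqrt{N_\alpha}\,q_{\alpha k}\approx\underline{\Phi_{\alpha k}}. \tag{10}
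$$

Let $V^t_\alpha$ be the span of the $q_{\alpha k}$ with $k\le d_\alpha(t)$. By (8), it almost surely contains the columns of $\tilde x^t_\alpha$.

### B.3 The noise tensor

For a label $(\alpha,J)$ and $v\in\mathbb R^{N_\alpha}$, write $v\otimes q_J$ for the rank-one tensor with factor $v$ in mode $\alpha$ and factor $q_{\beta J_\beta}$ in each other mode $\beta$. Our substitute for the noise is the tensor of bounded rank

$$
R=\sum_{(\alpha,J)}g_{\alpha J}\otimes q_J. \tag{11}
$$

**Lemma 4 (the noise).** *There is a tensor $\epsilon$ with independent standard normal entries, independent of $(x,\hat x^0)$, such that $\epsilon_\alpha[\tilde x^t]\approx R_\alpha[\tilde x^t]$ for all $\alpha$ and all $t\le T$.*

*Proof. Orthogonality.* To a label $(\alpha,J)$ of level $\ell$, attach the subspace

$$
E_{\alpha J}=\{v\otimes q_J:\ v\perp V^\ell_\alpha\}.
$$

These subspaces are mutually orthogonal. Indeed, take distinct labels $(\alpha,J)$ and $(\beta,K)$, of levels $\ell\le\ell'$. If $\alpha=\beta$, then $q_{\gamma J_\gamma}\perp q_{\gamma K_\gamma}$ in some mode $\gamma$. If $\alpha\ne\beta$, look at mode $\beta$. There the first subspace has the factor $q_{\beta J_\beta}\in V^\ell_\beta\subseteq V^{\ell'}_\beta$, while the second has a factor orthogonal to $V^{\ell'}_\beta$.

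For $t\le T$, let $\Pi_t$ be the orthogonal projection onto the sum of the subspaces of level $t$. Put $\Pi_{T+1}=I-\sum_{t\le T}\Pi_t$, and let $\pi^t_\alpha$ be the projection onto $V^t_\alpha$. With a fresh standard Gaussian tensor $\epsilon'$, define

$$
\epsilon=\sum_{t=0}^{T+1}\xi_t,\qquad
\xi_t=\sum_{(\alpha,J)\text{ of level }t}(g_{\alpha J}-\pi^t_\alpha g_{\alpha J})\otimes q_J\quad(t\le T),\qquad
\xi_{T+1}=\Pi_{T+1}\epsilon'. \tag{12}
$$

*Distribution.* Let $\mathcal F_t$ be generated by $(x,\hat x^0)$ and the $g_{\alpha J}$ of level less than $t$. By $(*)$, the vectors $q_{\alpha k}$ with $k\le d_\alpha(t)$ are $\mathcal F_t$-measurable for $t\le T$. Hence every $\Pi_t$ is $\mathcal F_t$-measurable, and $\xi_t$ is $\mathcal F_{t+1}$-measurable for $t\le T$.

The vectors $g_{\alpha J}$ of level $t$ are independent standard Gaussians, independent of $\mathcal F_t$. So, given $\mathcal F_t$, the tensor $\xi_t$ is centered Gaussian with covariance $\Pi_t$. The same is true for $t=T+1$. For every deterministic tensor $h$, it follows that

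$$
\mathbb E\big[e^{\mathrm i\,h\cdot\xi_t+\frac12|\Pi_th|^2}\,\big|\,\mathcal F_t\big]=1 .
$$

Take the product of these exponentials over $t$, and condition successively from $t=T+1$ down to $t=0$. Since $\sum_t|\Pi_th|^2=|h|^2$, we obtain

$$\mathbb E[e^{\mathrm i\,h\cdot\epsilon}\mid\mathcal F_0]=e^{-|h|^2/2}.$$

This proves the claims about the law of $\epsilon$ and its independence.

*Error.* The difference $\epsilon-R$ is $\xi_{T+1}$ minus the sum of the tensors $(\pi^\ell_\alpha g_{\alpha J})\otimes q_J$, where $\ell$ is the level of $(\alpha,J)$. Each of the latter has expected squared norm $d_\alpha(\ell)$, so their sum has norm $O_P(1)$.

Next fix a label $(\alpha,J)$ of level $\ell$, and contract $\xi_{T+1}$ with $q_{\beta J_\beta}$ in every mode $\beta\ne\alpha$. The resulting vector lies in $V^\ell_\alpha$, because $\xi_{T+1}\perp E_{\alpha J}$. Given $\mathcal F_{T+1}$, its $d_\alpha(\ell)$ coordinates $\xi_{T+1}\cdot(q_{\alpha k}\otimes q_J)$ are centered with variance at most one. Thus the same contraction of $\epsilon-R$ is a vector $e_{\alpha J}$ of norm $O_P(1)$.

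Finally, expand the columns of $\tilde x^t_\beta$ in the basis $q_{\beta k}$. Column $\rho$ of $(\epsilon-R)_\alpha[\tilde x^t]$ is then a combination of the $e_{\alpha J}$, with coefficients

$$N^{-(p-1)/2}\prod_{\beta\ne\alpha}q_{\beta J_\beta}^\top\tilde x^{t,\rho}_\beta=O_P(1).$$

Its norm is therefore $O_P(1)$. $\square$

The theorem concerns only the joint law of $(x,\hat x^0,\epsilon)$. We may therefore use this $\epsilon$ in (1).

## C The Onsager term

Set $S^0_\beta=0$, $\hat X^{-1}_\beta=0$ and $S^{t+1}_\beta=\mathbb E\,\sigma_\beta(\bar Q^{t,t}_\beta,U^t_\beta)$. The mean-field counterpart of $B^t_\alpha$ is

$$
\Omega^t_\alpha=\kappa_\alpha\sum_{\beta\ne\alpha}S^t_\beta\odot\bigodot_{\gamma\ne\alpha,\beta}Q^{t,t-1}_\gamma .
$$

**Lemma 5 (the approximate orbit).** *For all $\alpha$ and $t\le T$,*

$$\Delta^{-1}Y_\alpha[\tilde x^t]\approx\underline{U^t_\alpha+\Omega^t_\alpha\hat X^{t-1}_\alpha}.$$

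*Proof.* By Lemma 4 we may replace $Y$ by $w+\sqrt\Delta R$, which is a finite sum of rank-one tensors. Consider first a single tensor $H=N^{-(p-1)/2}v_1\otimes\cdots\otimes v_p$, where each $v_\beta\approx\underline{W_\beta}$ for a square-integrable scalar $W_\beta$. Since $\prod_{\beta\neq\alpha}N_\beta=N^p/N_\alpha$,

$$
H_\alpha[\tilde x^t]_i=\frac N{N_\alpha}\,v_{\alpha i}\bigodot_{\beta\ne\alpha}\Big(\frac1{N_\beta}\sum_jv_{\beta j}\tilde x^t_{\beta j}\Big).
$$

By the law of large numbers and Cauchy–Schwarz, $H_\alpha[\tilde x^t]$ is $\approx$ the sample of

$$
\frac1{n_\alpha}\,W_\alpha\bigodot_{\beta\ne\alpha}\mathbb E[W_\beta\hat X^t_\beta]. \tag{13}
$$

The terms of $w$ have this form. By (10), each term $g_{\beta K}\otimes q_K$ of $R$ is $\sqrt{N_\beta/N}$ times a tensor of this form, with $W_\beta=G_{\beta K}$ and $W_\gamma=\Phi_{\gamma K_\gamma}$ for $\gamma\ne\beta$. We now sum (13) over the terms of $\Delta^{-1}w+\Delta^{-1/2}R$.

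*The signal* contributes

$$\kappa_\alpha\sum_\rho X^\rho_\alpha\bigodot_{\beta\ne\alpha}\mathbb E[X^\rho_\beta\hat X^t_\beta]=\bar M^t_\alpha X_\alpha .$$

*The labels of mode $\alpha$* contribute $\sqrt{\kappa_\alpha}\sum_JG_{\alpha J}C^t_{\alpha J}=Z^t_\alpha$, by (8) and (9). Together with the signal, this gives $U^t_\alpha$.

*The labels of a mode $\beta\ne\alpha$* contribute

$$
\frac{\sqrt{n_\beta}}{\sqrt\Delta\,n_\alpha}\sum_K\Phi_{\alpha K_\alpha}\;\mathbb E[G_{\beta K}\hat X^t_\beta]\odot\bigodot_{\gamma\ne\alpha,\beta}c^t_{\gamma K_\gamma}. \tag{14}
$$

This vanishes for $t=0$ by independence. For $t\ge1$, we have $\hat X^t_\beta=f_\beta(\bar Q^{t-1,t-1}_\beta,U^{t-1}_\beta)$, and $U^{t-1}_\beta$ is affine in $G_{\beta K}$ with slope $\sqrt{\kappa_\beta}\,C^{t-1}_{\beta K}$. Gaussian integration by parts, justified by Lemma 1, gives

$$
\mathbb E[G_{\beta K}\hat X^t_\beta]=\sqrt{\kappa_\beta}\,S^t_\beta\,C^{t-1}_{\beta K}.
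$$

The sum over $K$ in (14) now factorizes. Its coordinate $\rho$ equals

$$
\kappa_\alpha\sum_{\rho'}(S^t_\beta)_{\rho\rho'}\Big(\sum_kc^{t-1,\rho'}_{\alpha k}\Phi_{\alpha k}\Big)\prod_{\gamma\ne\alpha,\beta}\Big(\sum_kc^{t,\rho}_{\gamma k}c^{t-1,\rho'}_{\gamma k}\Big).
$$

By (8), the first bracket is $\hat X^{t-1,\rho'}_\alpha$ and the second is $(Q^{t,t-1}_\gamma)_{\rho\rho'}$. Summing over $\beta\ne\alpha$ gives $\Omega^t_\alpha\hat X^{t-1}_\alpha$. $\square$

## D Convergence to the mean-field trajectory

We show by induction on $t\le T+1$ that, in every mode,

$$
\hat x^s_\alpha\approx\tilde x^s_\alpha\quad(s\le t),\qquad \Sigma^t_\alpha\to S^t_\alpha. \tag{15}
$$

At $t=0$ both statements are equalities. Assume (15) for some $t\le T$. The overlaps in (3) converge by Lemma 2, so $A^t_\alpha\to\bar Q^{t,t}_\alpha$ and $B^t_\alpha\to\Omega^t_\alpha$. Lemmas 3 and 5 give

$$
u^t_\alpha=\Delta^{-1}Y_\alpha[\hat x^t]-\hat x^{t-1}_\alpha B_\alpha^{t\top}
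\approx\Delta^{-1}Y_\alpha[\tilde x^t]-\tilde x^{t-1}_\alpha\Omega_\alpha^{t\top}
\approx\tilde u^t_\alpha .
$$

Now apply Lemma 2 to $(u^t_\alpha,\tilde u^t_\alpha)\approx(\tilde u^t_\alpha,\tilde u^t_\alpha)$, with parameter $\theta_N=A^t_\alpha$ and the test functions

$$
|f_\alpha(A,u)-f_\alpha(\bar Q^{t,t}_\alpha,\tilde u)|^2\qquad\text{and}\qquad\sigma_\alpha(A,u).
$$

Both are admissible by Lemma 1. The first yields $\hat x^{t+1}_\alpha\approx\tilde x^{t+1}_\alpha$, and the second yields $\Sigma^{t+1}_\alpha\to S^{t+1}_\alpha$. This closes the induction.

The whole AMP trajectory is therefore $\approx$ the sample of the process (4). A final application of Lemma 2 proves (6). $\square$

## E The Bayes-optimal case

**Proof of the second part of the theorem.** Suppose that $M^t_\beta=Q^{t,t}_\beta$ for all $\beta$, and put $A=\bar M^t_\alpha=\bar Q^{t,t}_\alpha$. Given $X_\alpha=x$, the field $U^t_\alpha$ has law $\mathcal N(Ax,A)$. This law has density $e^{u^\top x-\frac12x^\top Ax}$ with respect to $\mathcal N(0,A)$, even when $A$ is singular.

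By Bayes' rule, $\hat X^{t+1}_\alpha=\mathbb E[X_\alpha\mid U^t_\alpha]$, and hence $M^{t+1}_\alpha=Q^{t+1,t+1}_\alpha$. By induction the identity holds at all times, and (4) reduces to (7). The error formula follows from (6) by expanding the square. $\square$

**Proof of Corollary 1.** Write (7) as $M^{t+1}_\alpha=F_\alpha(\bar M^t_\alpha)$. The map $F_\alpha$ is continuous on positive semidefinite matrices, by Lemma 1 and dominated convergence.

For $0\preceq A\preceq A'$, observe $X_\alpha$ through two channels $U\sim\mathcal N(AX_\alpha,A)$ and $U'\sim\mathcal N((A'-A)X_\alpha,A'-A)$ with independent noise. The likelihoods multiply, so $\mathbb E[X_\alpha\mid U,U']=f_\alpha(A',U+U')$. Since $U+U'$ is the channel with parameter $A'$, the conditional Jensen inequality gives

$$
\mathbb EX_\alpha\,\mathbb EX_\alpha^\top\preceq F_\alpha(A)\preceq F_\alpha(A')\preceq\mathbb E[X_\alpha X_\alpha^\top].
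$$

By the Schur product theorem, $M\mapsto\bar M$ also preserves order on positive semidefinite matrices. The update is thus continuous and order-preserving, and all its values lie between the two starting points. The two orbits are consequently monotone, converge to fixed points, and enclose every other fixed point. $\square$

**Proof of Corollary 2.** Write $\mu_\alpha=\mathbb EX_\alpha$. If two means vanish, then $\bar m^0_\alpha=0$ for every $\alpha$. Hence $m^1_\alpha=\mu_\alpha^2=m^0_\alpha$, and the recursion is stationary.

Otherwise, suppose that $\mu_\beta\ne0$ for all $\beta\ne1$. When $\bar m^t_\alpha>0$, the posterior mean is at least as accurate as the estimator $U^t_\alpha/\bar m^t_\alpha$, so

$$
\mathbb EX_\alpha^2-m^{t+1}_\alpha\le1/\bar m^t_\alpha. \tag{16}
$$

Since $\bar m^0_1$ is a positive constant times $1/\Delta$, this gives $m^1_1\ge\frac12\mathbb EX_1^2$ for small $\Delta$. By Corollary 1, all $m^t_\beta$ with $t\ge1$ are then bounded below by a positive constant independent of $\Delta$. Thus $\bar m^t_\alpha\ge c/\Delta$ for $t\ge1$, and (16) completes the proof. $\square$
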